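\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[english]{babel}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{{\bf Uniformly balanced random imputation for sample survey data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Random imputation preserves the distribution of a variable affected by item non-response, at the price of an imputation variance. The exact balanced imputation of Chauvet and Do Paco removes this variance for the total. For the distribution function, their result is pointwise consistency, without a rate. We show that the donors can be selected, with the same probabilities and the same exact balance, so that the whole imputed distribution function lies within $C/n$ of its fully efficient fractional version, where $n$ is the sample size. This holds with unequal sampling weights, for all samples outside a set of probability $O(n^{-1})$, as soon as the model errors have a density bounded away from zero and infinity on some interval. The imputation variance is then $O(n^{-2})$ at all points simultaneously. No single imputation can improve on the order $1/n$, and general rounding methods miss it by a logarithmic factor. We also prove that the estimator is uniformly mean-square consistent for any continuous error distribution, with the rate $n^{-1/2}$ when the density is bounded.
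\end{abstract}

\section{Introduction}

\noindent When some items of a survey are missing, the data producer usually releases one completed file. This file serves to estimate totals, but also proportions below a threshold and quantiles, at points which are not known at the time of imputation. Replacing a missing value by a prediction is adequate for a total, but it shrinks the distribution. It is therefore common to add to the prediction a residual drawn from those of the respondents. If the draws are independent, they create an imputation variance of order $n^{-1}$ for a mean or a proportion, which is the order of the sampling variance itself. \\

\noindent Fractional imputation (Kalton and Kish, 1984; Kim and Fuller, 2004) removes this variance when all the donors are used for each non-respondent, but the file then contains many values per unit. With one value per unit, Chen et al.\ (2000) remove it for the total by adjusting the imputed values, and Chauvet et al.\ (2011) nearly remove it by selecting the donors with the cube method of Deville and Till\'e (2004). Chauvet and Do Paco (2016) obtain an exact balance for the total, at the cost of one non-respondent receiving a weighted mean of two residuals. Their Proposition 3 states that the imputed distribution function is $L^1$-consistent at each point when the errors are absolutely continuous. For zero-inflated data, Gelein and Chauvet (2019) prove pointwise mean-square consistency under independent draws, and leave the balanced case open. The recent single imputation of Dagdoug and Haziza (2026) reproduces a debiased estimator of the mean. \\

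\noindent Controlling the whole distribution function is a rounding problem. With equal weights and no constraint on the total, it is a network flow problem, and unbiased controlled rounding in the manner of Cox (1987) gives an error of one record. With unequal weights it is a case of two-sided unsplittable flow rounding (Morell and Skutella, 2022). For that problem, the conjectured bound of one maximal weight is false (B\'erczi et al., 2026), and the best general bound that we know of is logarithmic (arXiv:2612.31717, 2026). The halving argument of Bohus (1990) also gives a logarithmic bound in our setting. \\

\noindent Our main result removes the logarithm for regression imputation. We construct an exact balanced imputation whose error on the distribution function is a bounded number of records, uniformly in the threshold and for unequal weights. This order is optimal. We also replace pointwise consistency by uniform consistency under a weaker assumption, and we give a rate. Section \ref{sec:frame} contains the notation, and Section \ref{sec:imp} the model and the assumptions. The method and its properties are presented in Section \ref{sec:bal}, and its limitations are discussed in Section \ref{sec:conc}. All proofs are in the Appendix.

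\section{Finite population framework} \label{sec:frame}

\subsection{Notation}

\noindent A sample $S$ of fixed size $n\geq 2$ is drawn from a population $U$ of size $N$. We write $I_k$ for the sample indicators, $\pi_k$ and $\pi_{kl}$ for the inclusion probabilities, $d_k=\pi_k^{-1}$ and $\hat N=\sum_{k\in S}d_k$. The extreme weights in $S$ are $d_{\min}$ and $d_{\max}$. The parameters of interest are
\[
t_y=\sum_{k\in U}y_k \qquad\textrm{and}\qquad F_N(t)=N^{-1}\sum_{k\in U}1(y_k\leq t).
\]
Limits are taken along a sequence of populations with $n\to\infty$, as in Isaki and Fuller (1982). We write $\|\cdot\|_\infty$ for the supremum norm. The letters $c$ and $C$ in bounds stand for positive constants which do not depend on $n$ or $N$, and which may change from line to line.

\subsection{The flight phase} \label{ssec:flight}

\noindent Let $x$ be a vector with entries in $[0,1]$, and let $v\neq0$ vanish on the integer entries of $x$. The line through $x$ with direction $v$ meets the unit cube in a segment. A \emph{flight step} replaces $x$ by one end of this segment, with the probabilities which make the expectation equal to $x$. At least one more entry becomes an integer. If $x$ has more than $q$ non-integer entries, $v$ can be chosen so that $q$ given linear forms are unchanged. The flight phase of the cube method repeats such steps until no direction is left (Deville and Till\'e, 2004).

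\section{Imputed estimators} \label{sec:imp}

\subsection{Imputation model}

\noindent We work in the setting of Chauvet and Do Paco (2016). The model is
\begin{equation} \label{model}
y_k=z_k^\top\beta+v_k^{1/2}\epsilon_k,
\end{equation}
where the $z_k\in\mathbb R^K$ and the $v_k>0$ are fixed, and known on $S$. The $\epsilon_k$ are independent, with mean zero, finite variance and common distribution function $F_\epsilon$. The quantities $K$, $\beta$ and $F_\epsilon$ do not depend on $n$. Given the sample, the units respond independently with probabilities $\phi_k$. This splits $S$ into a set $S_r$ of $n_r$ respondents and a set $S_m$ of $n_m$ non-respondents. The design is non-informative and the data are missing at random, in the sense that $(S_r,S_m)$ is independent of the errors.

\subsection{Imputation mechanism}

\noindent Let the $\omega_k$ be fixed imputation weights, and let $\hat G_r=N^{-1}\sum_{k\in S_r}\omega_kv_k^{-1}z_kz_k^\top$. As in Cardot et al.\ (2013), let $\hat G_{ar}$ be obtained by raising to $a>0$ the eigenvalues of $\hat G_r$ which are below $a$. We put
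\[
\hat B=\hat G_{ar}^{-1}\frac1N\sum_{k\in S_r}\omega_kv_k^{-1}z_ky_k,\qquad
e_l=\frac{y_l-z_l^\top\hat B}{v_l^{1/2}},\qquad
\tilde\omega_l=\frac{\omega_l}{\sum_{j\in S_r}\omega_j}.
\]
Each cell $(k,l)\in S_m\times S_r$ carries the candidate value $y_{kl}=z_k^\top\hat B+v_k^{1/2}e_l$ and the probability $\psi_{kl}=\tilde\omega_l$. Given imputed values $y_k^*$, the estimators are
\begin{align*}
\hat t_{yI}&=\sum_{k\in S_r}d_ky_k+\sum_{k\in S_m}d_ky_k^*,\\
\hat F_I(t)&=\frac1{\hat N}\Big\{\sum_{k\in S_r}d_k1(y_k\leq t)+\sum_{k\in S_m}d_k1(y_k^*\leq t)\Big\}.
\end{align*}
Our benchmark is the fully efficient fractional estimator
\begin{equation} \label{FI}
\hat F_{FI}(t)=\frac1{\hat N}\Big\{\sum_{k\in S_r}d_k1(y_k\leq t)+\sum_{k\in S_m}d_k\sum_{l\in S_r}\psi_{kl}1(y_{kl}\leq t)\Big\},
\end{equation}
which is of the type introduced by Chambers and Dunstan (1986). It has no imputation variance, but it needs $n_r$ values for each non-respondent. If $n_r=0$, we take $y_k^*=0$ and $\hat F_{FI}=\hat F_I$. The expectation and variance under the imputation mechanism alone are written $E_I$ and $V_I$.

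\subsection{Assumptions}

\noindent Assumptions (H1)-(H5) below are those of Chauvet and Do Paco (2016). All the constants $C_i$ are positive.
\begin{itemize}
\item[] H1: $C_1\leq Nn^{-1}\pi_k\leq C_2$ for all $k$.
\item[] H2: $n|1-\pi_{kl}/(\pi_k\pi_l)|\leq C_3$ for all $k\neq l$.
\item[] H3: $\phi_k\geq C_4$ for all $k$.
\item[] H4: $C_5\leq N^{-1}n\omega_k\leq C_6$ for all $k$.
\item[] H5: $C_7\leq v_k\leq C_8$ and $\|z_k\|\leq C_9$ for all $k$, and all the eigenvalues of $G=N^{-1}\sum_{k\in U}\pi_k\phi_k\omega_kv_k^{-1}z_kz_k^\top$ are at least $a$.
\item[] H6: On some interval $[u_0-2\delta,u_0+2\delta]$ with $\delta>0$, the distribution of the errors has a density which lies between $C_{10}$ and $C_{11}$.
\end{itemize}
Assumption (H6) is local. It holds whenever the errors have a density which is positive and continuous at one point. Outside the interval, the distribution may have gaps, atoms or unbounded support. \\

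\noindent Under (H1)-(H5), Proposition 1 of Chauvet and Do Paco (2016) gives\footnote{Their proof uses a gap between $a$ and the eigenvalues of $G$. None is needed: Weyl's inequality gives $\|\hat G_{ar}-\hat G_r\|\leq\|\hat G_r-G\|$, and they show that $E\|\hat G_r-G\|^2=O(n^{-1})$.}
\begin{equation} \label{Bhat}
E\|\hat B-\beta\|^2=O(n^{-1}).
\end{equation}
By (H3) and Hoeffding's inequality, the event $\{n_r<C_4n/2\}$ has exponentially small probability. By (H1) and (H4),
\begin{equation} \label{weights}
\frac{C_1}{C_2n}\leq\frac{d_k}{\hat N}\leq\frac{C_2}{C_1n},
\qquad\textrm{and}\qquad
\frac cn\leq\tilde\omega_l\leq\frac Cn\quad\textrm{if }n_r\geq C_4n/2 .
\end{equation}

\section{Uniformly balanced random imputation} \label{sec:bal}

\subsection{Motivation}

\noindent Let $\mathcal P$ be the polytope of the non-negative arrays $x=(x_{kl})$ whose rows sum to one and which satisfy
\[
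\sum_{k,l}d_kx_{kl}y_{kl}=\sum_{k,l}d_k\psi_{kl}y_{kl}.
\]
A vertex of $\mathcal P$ with $q$ non-integer rows has at least $2q$ and at most $q+1$ non-integer entries, so that $q\leq1$. We call \emph{exact balanced imputation} any random vertex $\tilde I$ of $\mathcal P$ such that $E_I(\tilde I)=\psi$, with imputed values $y_k^*=\sum_l\tilde I_{kl}y_{kl}$. All non-respondents but at most one then receive an observed residual. The total $\hat t_{yI}$ has no imputation variance, and it is the same for all such imputations. The method of Chauvet and Do Paco (2016) produces $\tilde I$ by a flight phase which preserves the row sums and the total. \\

\noindent These requirements alone do not protect the distribution function. Consider simple random sampling with $z_k=v_k=1$, $\phi_k=1/2$ and normal errors, so that $y_{kl}=y_l$. As long as three columns are non-integer, there is an admissible direction which is the same in all rows. If such directions are used first, all the mass ends up in at most two columns. Then $\hat F_I$ has a jump of at least $(n_m-1)/(2n)$, which tends to $1/4$ in probability. But $F_N$ has a continuous limit, and pointwise convergence of distribution functions to a continuous one is uniform. Hence $\hat F_I(t)$ is inconsistent for some $t$. Proposition 3 of Chauvet and Do Paco (2016) thus requires a restriction on the directions, which are left free in their Appendix A.

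\subsection{The proposed method} \label{ssec:method}

\noindent We call \emph{uniformly balanced imputation} an exact balanced imputation which minimizes the largest possible value of $\|\hat F_I-\hat F_{FI}\|_\infty$, with ties broken by a fixed rule. It exists because $\mathcal P$ has finitely many vertices, and it depends on the observed data only. To bound its error, we build an explicit exact balanced imputation. The non-respondents are divided into a bounded number of groups. In each group we choose a point $t_0$ near which the candidate values are well spread, and we proceed as follows.
\begin{enumerate}
\item The extreme candidate values are concentrated on a few rows, which are set aside.
\item The other candidate values are divided into zones, which shrink geometrically towards $t_0$. Each zone is divided into slots, whose weight is a bounded number of records.
\item Each row is randomly restricted to one cell, to a pair of cells in consecutive zones (a link), or to two consecutive zones (a pool row). This is done independently in two halves of the rows, and each half repairs the errors made by the other in the slots.
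\item The zones are treated in turn. The pool rows are rounded, and the links cancel the resulting errors in the current zone. The links are then rounded in order, which keeps the cumulated error below one record. Their effect on the next zone is cancelled by the next pool rows.
\item The rows set aside in Step 1 restore the total.
\end{enumerate}
Every correction has mean zero, so that the donor probabilities are exactly respected. Pushing a remainder through a nested sequence of sets is the idea of iterative absorption in combinatorics (see Barber et al., 2020). The use of two halves to avoid a bias is that of cross-fitting (Chernozhukov et al., 2018).

\subsection{Properties of uniformly balanced imputation}

\noindent Our main result is part (ii) of Proposition \ref{prop:main}. Part (i) is an adaptation of the argument of Bohus (1990), and it covers the exceptional samples.

\begin{prop} \label{prop:main}
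Suppose that model (\ref{model}) and (H1)-(H5) hold, and that the imputation is uniformly balanced.
\begin{enumerate}
\item[(i)] For every sample and every outcome of the imputation,
\[
\|\hat F_I-\hat F_{FI}\|_\infty\leq\frac{14\,C_2}{C_1}\,\frac{\log_2n}{n}.
\]
\item[(ii)] If (H6) also holds, there is an event $\Omega_n$ of probability $1-O(n^{-1})$, which does not involve the imputation mechanism, and on which every outcome of the imputation satisfies
\[
\|\hat F_I-\hat F_{FI}\|_\infty\leq\frac Cn.
\]
Consequently,
\begin{equation} \label{main:ms}
E\|\hat F_I-\hat F_{FI}\|_\infty^2=O(n^{-2})\quad\textrm{and}\quad E\Big[\sup_tV_I\{\hat F_I(t)\}\Big]=O(n^{-2}).
\end{equation}
\end{enumerate}
\end{prop}

\noindent On $\Omega_n$, the imputed quantile of any order $\alpha\in(C/n,1-C/n)$ therefore lies between the quantiles of $\hat F_{FI}$ of orders $\alpha\pm C/n$. The next result shows that the order $1/n$ is optimal, even among methods which use no donors and balance nothing.

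\begin{prop} \label{prop:lower}
Suppose that $n_m\geq1$, that the $y_{kl}$ are distinct, and that $d_k\psi_{kl}\leq d_{\min}/3$ for all cells. Then there is a point $t$ such that, whatever the imputed values,
\[
|\hat F_I(t)-\hat F_{FI}(t)|\geq\frac{d_{\min}}{3\hat N}.
\]
Under (H1)-(H5), this bound is at least $C_1/(3C_2n)$. The conditions then hold with probability tending to one in the ratio model ($K=1$, $v_k=z_k$), if the $z_k$ are distinct, $F_\epsilon$ is absolutely continuous and the $\phi_k$ are bounded away from one.
\end{prop}

\noindent We now compare $\hat F_I$ with the population distribution function.

\begin{prop} \label{prop:pop}
Suppose that model (\ref{model}) and (H1)-(H5) hold, and that the imputation is uniformly balanced.
\begin{enumerate}
\item[(i)] If $F_\epsilon$ is continuous, then $E\|\hat F_I-F_N\|_\infty^2=o(1)$.
\item[(ii)] If $F_\epsilon$ has a bounded density, then $E\|\hat F_I-F_N\|_\infty^2=O(n^{-1})$.
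\item[(iii)] Suppose that (H6) holds. Let $\hat F_I'$ be obtained from any other non-negative random array with imputation expectation $\psi$, rows summing to one, and at most one non-integer row. Then, for all $t$,
\[
\big[E\{\hat F_I(t)-F_N(t)\}^2\big]^{1/2}\leq\big[E\{\hat F_I'(t)-F_N(t)\}^2\big]^{1/2}+\frac Cn ,
\]
where $C$ depends neither on $t$ nor on the competing method.
\end{enumerate}
\end{prop}

\noindent The competitors in (iii) include independent draws and all exact balanced imputations, even those designed for one particular value of $t$.

\section{Final remarks} \label{sec:conc}

\noindent One imputed file can reproduce the fractional estimator exactly for the total, and up to a bounded number of records for the whole distribution function. In particular, $\sqrt n(\hat F_I-F_N)$ has the same limit in distribution as $\sqrt n(\hat F_{FI}-F_N)$ whenever the latter has one, and no imputation term is needed in a first-order variance estimator. \\

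\noindent The result concerns orders of magnitude. The constant obtained in Proposition \ref{prop:main}(ii) is very large, and we make no claim about numerical performance. The minimization in Section \ref{ssec:method} need not be carried out, since the bounds are attained by the constructions of the Appendix. That of part (i) is a simple flight phase, while that of part (ii) needs the constants in the assumptions as an input. \\

\noindent We have not bounded the imputation variance of estimators which combine $y$ with other variables. We also do not know whether the logarithm in part (i) can be removed for every sample, without any assumption such as (H6).

\section*{References}

\begin{description}
\item arXiv:2612.31717 (2026). Single-source minimum-cost unsplittable flow in general directed graphs. Preprint.
\item Barber, B., Glock, S., K\"uhn, D., Lo, A., Montgomery, R., and Osthus, D. (2020). Minimalist designs. {\em Random Structures and Algorithms}, {\bf 57}, 47-63.
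\item Beck, J., and Fiala, T. (1981). ``Integer-making'' theorems. {\em Discrete Applied Mathematics}, {\bf 3}, 1-8.
\item B\'erczi, K., Liu, S., Reis, V., and Tarnawski, J. (2026). Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983.
\item Bohus, G. (1990). On the discrepancy of 3 permutations. {\em Random Structures and Algorithms}, {\bf 1}, 215-220.
\item Cardot, H., Goga, C., and Lardin, P. (2013). Uniform convergence and asymptotic confidence bands for model-assisted estimators of the mean of sampled functional data. {\em Electronic Journal of Statistics}, {\bf 7}, 562-596.
\item Chambers, R. L., and Dunstan, R. (1986). Estimating distribution functions from survey data. {\em Biometrika}, {\bf 73}, 597-604.
\item Chauvet, G., Deville, J.-C., and Haziza, D. (2011). On balanced random imputation in surveys. {\em Biometrika}, {\bf 98}, 459-471.
\item Chauvet, G., and Do Paco, W. (2016). Exact balanced random imputation for sample survey data. arXiv:1608.04867. Published in {\em Computational Statistics and Data Analysis} (2018); we refer to the arXiv text.
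\item Chen, J., Rao, J. N. K., and Sitter, R. R. (2000). Efficient random imputation for missing data in complex surveys. {\em Statistica Sinica}, {\bf 10}, 1153-1169.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. {\em The Econometrics Journal}, {\bf 21}, C1-C68.
\item Cox, L. H. (1987). A constructive procedure for unbiased controlled rounding. {\em Journal of the American Statistical Association}, {\bf 82}, 520-524.
\item Dagdoug, M., and Haziza, D. (2026). A debiased machine learning single-imputation framework for item nonresponse in surveys. arXiv:2611.01485.
\item Deville, J.-C., and Till\'e, Y. (1998). Unequal probability sampling without replacement through a splitting method. {\em Biometrika}, {\bf 85}, 89-101.
\item Deville, J.-C., and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. {\em Biometrika}, {\bf 91}, 893-912.
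\item Gelein, B., and Chauvet, G. (2019). Preserving the distribution function in surveys in case of imputation for zero inflated data. arXiv:1809.08872.
\item Isaki, C. T., and Fuller, W. A. (1982). Survey design under the regression superpopulation model. {\em Journal of the American Statistical Association}, {\bf 77}, 89-96.
\item Kalton, G., and Kish, L. (1984). Some efficient random imputation methods. {\em Communications in Statistics-Theory and Methods}, {\bf 13}, 1919-1939.
\item Kim, J. K., and Fuller, W. A. (2004). Fractional hot deck imputation. {\em Biometrika}, {\bf 91}, 559-578.
\item Morell, S., and Skutella, M. (2022). Single source unsplittable flows with arc-wise lower and upper bounds. {\em Mathematical Programming}, {\bf 192}, 477-496.
\end{description}

\appendix

\section{Rounding tools} \label{app:tools}

\noindent An \emph{array} has $m$ rows. Row $k$ has a weight $w_k\in(0,1]$, its own finite set of cells, and a probability $\mu_k$ on these cells. The set of all cells is totally ordered. A \emph{state} $x$ gives each row a probability $x_k$ on its cells. It is \emph{integer} if all the $x_k$ are point masses. The \emph{load} of a set $A$ of cells is $W_x(A)=\sum_kw_kx_k(A)$, and we write $W=W_\mu$. We put
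\[
D(x,x')=\max_A|W_x(A)-W_{x'}(A)|,
\]
where $A$ runs over the initial segments of the order. If two states differ only in some rows, $D$ is at most the total weight of these rows. \\

\noindent When the cells carry values $y_i$, they are ordered by value, with ties broken arbitrarily. The \emph{total} of $x$ is then $\sum_kw_k\sum_ix_k(i)y_i$. An \emph{exact rounding} of $x$ is a random vertex, with mean $x$, of the polytope of states having the same total as $x$. A flight phase always provides one, and it changes only the non-integer rows. \\

\noindent In the imputation problem, $w_k=d_k/d_{\max}$ and $\mu=\psi$. Since $\tilde I$ has at most one non-integer row,
\begin{equation} \label{transfer}
\|\hat F_I-\hat F_{FI}\|_\infty\leq\frac{d_{\max}}{\hat N}\{D(\tilde I,\psi)+1\}.
\end{equation}

\noindent The first lemma is an unbiased form of the theorem of Beck and Fiala (1981). The second is a weighted form of ordered pivotal sampling (Deville and Till\'e, 1998). The third solves the Poisson equation of a Markov chain by the classical Doeblin contraction.

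\begin{lem} \label{lem:BF}
Suppose that each row has finitely many options, with probabilities summing to one, and that each option carries a vector of $\ell_1$-norm at most $\lambda$. One option can be drawn in each row, with the given probabilities, so that every coordinate of the sum of the drawn vectors is always within $2\lambda$ of its expectation.
\end{lem}

\begin{proof}
We apply flight steps to the probabilities. Suppose that $q\geq1$ of them are non-integer. They lie in at most $q/2$ rows. Call a coordinate heavy if its absolute values over these $q$ options sum to more than $2\lambda$. Fewer than $q/2$ coordinates are heavy, so some step preserves the row sums and all the heavy coordinates. A coordinate is thus constant while it is heavy, and it changes by at most $2\lambda$ afterwards.
\end{proof}

\begin{lem} \label{lem:piv}
Let $p_i\in[0,1]$ and $w_i\in(0,1]$ be finite sequences. There are random $\chi_i\in\{0,1\}$ with $E\chi_i=p_i$ and $|\sum_{i\leq j}w_i(\chi_i-p_i)|\leq1$ for all $j$.
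\end{lem}

\begin{proof}
Repeatedly apply a flight step to the first two non-integer entries, preserving their weighted sum. If one entry remains, round it alone. A partial sum is constant while it contains two non-integer entries, and afterwards only one of its terms can change.
\end{proof}

\begin{lem} \label{lem:abs}
Let a set $P$ of cells be partitioned into subsets $s$. Let the $\nu_k$ be finitely many probabilities on $P$, with weights $w_k>0$. Suppose that, for all $k$, $k'$ and $s$,
\[
\sum_s\min\{\nu_k(s),\nu_{k'}(s)\}\geq\rho^{-1}\qquad\textrm{and}\qquad q_s:=\sum_kw_k\nu_k(s)\geq q>0 .
\]
There is a linear map which sends each vector $\xi=(\xi_s)$ with zero sum to signed measures $h_k$ on $P$ such that
\[
h_k(P)=0,\qquad\sum_kw_kh_k(s)=\xi_s,\qquad|h_k(i)|\leq\frac{2\rho\|\xi\|_\infty}{q}\,\nu_k(i)\quad\textrm{for every cell }i.
\]
\end{lem}

\begin{proof}
For a vector $g=(g_s)$, write $\nu_k(g)=\sum_s\nu_k(s)g_s$ and $\osc g=\max g-\min g$, and let $(\Pi g)_s=q_s^{-1}\sum_kw_k\nu_k(s)\nu_k(g)$. The first assumption gives $|\nu_k(g)-\nu_{k'}(g)|\leq(1-\rho^{-1})\osc g$. Each $(\Pi g)_s$ is an average of the $\nu_k(g)$, so that $\osc\Pi g\leq(1-\rho^{-1})\osc g$. Also, $\Pi$ preserves $\sum_sq_sg_s$.

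Take $g_s=\xi_s/q_s$, for which this sum is zero. Then $\|\Pi^jg\|_\infty\leq\osc\Pi^jg$, and the series $\varphi=\sum_{j\geq0}\Pi^jg$ converges. It satisfies $\varphi-\Pi\varphi=g$ and $\osc\varphi\leq2\rho\|\xi\|_\infty/q$. For $i\in s$, put $h_k(i)=\nu_k(i)\{\varphi_s-\nu_k(\varphi)\}$. Then $\sum_kw_kh_k(s)=q_s(\varphi-\Pi\varphi)_s=\xi_s$, and the other two properties are immediate.
\end{proof}

\section{Proof of Proposition \ref{prop:main}}

\subsection{Proof of part (i)}

\noindent We may assume that $n_m,n_r\geq1$. We run a flight phase in rounds, starting from $\psi$. Suppose that a round starts with $q\geq8$ non-integer cells. List them in increasing order, and form $\lfloor q/8\rfloor$ consecutive blocks of eight, starting from the first. We make flight steps which preserve the row sums, the total and the load of each block. With $q'>q/2$ non-integer cells left, there are at most $q'/2+q/8+1<q'$ constraints. The round can therefore continue until $q'\leq q/2$.

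An initial segment consists of whole blocks, cells which do not move, and at most seven other cells. Its load changes by at most $7$ in a round. Since $n_mn_r\leq n^2/4$, there are at most $2\log_2n-2$ rounds. When fewer than eight non-integer cells remain, we finish with any exact rounding, at a cost of at most $7$. Hence $D(\tilde I,\psi)+1\leq14\log_2n$. The result follows from (\ref{transfer}) and (\ref{weights}), since uniformly balanced imputation does at least as well. \qed

\subsection{Rounding a well spread array}

\noindent Let $\Lambda\geq1$. Suppose that the cells are cut into $2^L$ consecutive, possibly empty, \emph{bins}. For $0\leq j\leq L$, let $R_j$ be the union of the last $b_j=2^{L-j}$ bins. A bin is \emph{charged} by row $k$ if its $\mu_k$-mass is at least $2^{-L}/\Lambda$. Row $k$ is \emph{$j$-good} if $\mu_k(R_j)\leq\Lambda2^{-j}$ and if it charges at least $7b_j/8$ bins of $R_j$. The array is \emph{$\Lambda$-spread} if
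\begin{equation} \label{spread}
m\leq\Lambda2^L\qquad\textrm{and}\qquad\sum_{k\textrm{ not $j$-good}}\mu_k(R_j)\leq\Lambda\quad\textrm{for }0\leq j\leq L.
\end{equation}

\begin{lem} \label{lem:core}
For a $\Lambda$-spread array, there is a random integer state $X$ with $E(X)=\mu$ and $D(X,\mu)\leq2^{27}\Lambda^6$ for every outcome.
\end{lem}

\begin{proof}
Put $\rho=16\Lambda^2$, $M=2^{14}\rho^2$ and $\eta=64/M$.

\medskip\noindent\emph{Step 1: zones and slots.}
By (\ref{spread}),
\begin{equation} \label{WR}
W(R_j)\leq\Lambda+m\Lambda2^{-j}\leq2\Lambda^2b_j.
\end{equation}
Let $J$ be the first index such that $W(R_J)\leq\rho M$. By (\ref{WR}) it exists, and $b_j>8M$ for $j<J$. If $J=0$, independent draws prove the lemma, so we assume that $J\geq1$. The \emph{zones} are $Q_j=R_j\setminus R_{j+1}$ for $j<J$, and $Q_J=R_J$. They are consecutive and cover all cells. For $j<J$, let $P_j=Q_j\cup Q_{j+1}$.

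Let $j<J$. Each of $Q_j$ and $Q_{j+1}$ contains at least $b_j/4$ bins, of which a $j$-good row charges at least $b_j/8$. Hence
\begin{equation} \label{ratio}
\min\{\mu_k(Q_j),\mu_k(Q_{j+1})\}\geq\frac{2^{-j}}{8\Lambda}\geq\frac2\rho\,\mu_k(R_j)\qquad\textrm{if $k$ is $j$-good.}
\end{equation}
The $j$-good rows carry at least half of $W(R_j)$, so that
\begin{equation} \label{ratio2}
\min\{W(Q_j),W(Q_{j+1})\}\geq W(R_j)/\rho\geq M .
\end{equation}
A cell has load at most one. We can therefore cut each zone into consecutive \emph{slots} $s$ with $M\leq W(s)\leq3M$.

For a $j$-good row, let $\nu_{kj}=\mu_k(\cdot\,|\,P_j)$. The set $P_j$ contains at least $3b_j/4$ bins, and two $j$-good rows both charge at least $b_j/2$ of them. By (\ref{WR}), $P_j$ contains at most $2\Lambda^2b_j/M\leq b_j/4$ slots, so at most $b_j/4$ bins are cut by a slot boundary. A charged bin of $P_j$ has $\nu_{kj}$-mass at least $1/(\Lambda^2b_j)$. Therefore
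\begin{equation} \label{overlap}
\sum_{s\subset P_j}\min\{\nu_{kj}(s),\nu_{k'j}(s)\}\geq\frac1{4\Lambda^2}\geq\frac1\rho\qquad\textrm{if $k$ and $k'$ are $j$-good.}
\end{equation}

\medskip\noindent\emph{Step 2: options.}
We write each $\mu_k$ as a mixture of probabilities, called options. For each $j<J$ such that $k$ is $j$-good, the options of level $j$ are:
\begin{itemize}
\item the \emph{pool} option $\nu_{kj}$, with probability $\mu_k(P_j)/4$;
\item for each pair of cells $i\in Q_j$ and $i'\in Q_{j+1}$ of row $k$, the \emph{link} from $i$ to $i'$, which gives mass $1/2$ to each, with probability $\eta\,\mu_k(i)\mu_k(i')/\mu_k(Q_{j+1})$.
\end{itemize}
The pool options use at most one half of the mass of a cell. The links starting from the cell use a fraction at most $\eta/2$. By (\ref{ratio}), those ending there use a fraction at most $\eta\rho/4$. These fractions sum to less than one. We complete the mixture with point masses.

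To an option of row $k$ we attach $w_k$ times the following vector. It lists the masses that the option gives to the slots. For a pool option of level $j$, it lists them a second time, in coordinates called $\mathrm{pool}_j(s)$. For a link from $i\in s$ to $i'\in s'$, it has a one in each of two further coordinates, $\mathrm{out}(s)$ and $\mathrm{in}(s')$. All other coordinates are zero, and the $\ell_1$-norm is at most $3$.

The $j$-good rows give each slot of $P_j$ a load at least $M-\Lambda\geq M/2$. Summed over the rows, the expected value of $\mathrm{pool}_j(s)$ is therefore at least $M/8$ for $s\subset P_j$. That of $\mathrm{out}(s)$ is at least $\eta M/2=32$ for $s$ outside $Q_J$. By (\ref{ratio}), that of $\mathrm{in}(s)$ is at most $\eta(\rho/2)3M=96\rho$.

\medskip\noindent\emph{Step 3: drawing the options.}
We split the rows into two teams, each of which carries half of every expected coordinate, up to an error of $6$. To do so, apply Lemma \ref{lem:BF} with two equally likely choices per row, carrying the expected vector of the row and the zero vector, and fix one outcome.

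We then draw the options by Lemma \ref{lem:BF}, \emph{independently} in the two teams. From now on, the names of the coordinates denote their sums over the drawn options. Within each team, $\mathrm{pool}_j(s)\geq M/16-12\geq M/32$ for $s\subset P_j$. Over both teams,
\begin{equation} \label{links}
\mathrm{out}(s)\geq20\quad\textrm{for $s$ outside }Q_J,\qquad\mathrm{in}(s)\leq96\rho+12\quad\textrm{for all }s.
\end{equation}
By (\ref{overlap}), Lemma \ref{lem:abs} applies with $q=M/32$ to the rows of either team which drew a pool option of level $j$. Since $2\rho\cdot64\rho/(M/32)=1/4$, we obtain the following property.
\begin{quote}
$(*)$ A vector on the slots of $P_j$, with zero sum and entries at most $64\rho$ in absolute value, can be subtracted from the slot loads by modifying the level $j$ pool rows of a given team. Row $k$ keeps mass one, and changes by at most $\nu_{kj}/4$ in each cell. The modification is linear in the vector, and its coefficients depend only on the options drawn in that team.
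\end{quote}
We shall use $(*)$ at most twice on any row, so that all masses remain non-negative.

\medskip\noindent\emph{Step 4: restoring the slot loads.}
Let $\xi_s$ be the load given to $s$ by the options drawn in the first team, minus its expectation. Then $|\xi_s|\leq6$ and $\sum_s\xi_s=0$. Put $\sigma_j=\sum_{s\subset R_j}\xi_s$. For $1\leq j<J$, let $\kappa_j$ be $\sigma_{j+1}$ divided by the number of slots of $Q_j$, and let $\kappa_J=0$. We have $|\sigma_{j+1}|\leq6W(R_j)/M$, and by (\ref{ratio2}) the zone $Q_j$ has at least $W(R_j)/(3\rho M)$ slots. Hence $|\kappa_j|\leq18\rho$. For $0\leq j<J$, define a vector on the slots of $P_j$ by
\[
\xi^j_s=\begin{cases}
\xi_s+\kappa_{j+1}&\textrm{if }s\subset Q_{j+1},\\
-\kappa_j&\textrm{if }s\subset Q_j\textrm{ and }j\geq1,\\
\xi_s&\textrm{if }s\subset Q_0\textrm{ and }j=0.
\end{cases}
\]
Its sums over $Q_{j+1}$ and $Q_j$ are $\sigma_{j+1}$ and $-\sigma_{j+1}$. Moreover $\|\xi^j\|_\infty\leq19\rho$ and $\sum_j\xi^j=\xi$. We subtract each $\xi^j$ by means of $(*)$ in the \emph{second} team. As $\xi$ has mean zero and is independent of the options of that team, this modification has mean zero. In the same way, the first team cancels the errors of the options drawn in the second. The resulting state has mean $\mu$, and every slot has load exactly $W(s)$.

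\medskip\noindent\emph{Step 5: the sweep.}
For $j=0,\ldots,J-1$ in turn, we perform the following stage.
\begin{enumerate}
\item[(a)] Round the level $j$ pool rows, from their current distributions, by Lemma \ref{lem:BF}. Here a cell of row $k$ carries $w_k$ times the indicator of its slot. The load of each slot $s\subset P_j$ changes by some $\alpha_s$, with $|\alpha_s|\leq2$.
\item[(b)] For each link starting from a slot $s\subset Q_j$, set the mass of its first cell to $1/2-\alpha_s/\mathrm{out}(s)$, and give the rest to its second cell. This is possible by (\ref{links}). It cancels the effect of (a) on every slot of $Q_j$.
\item[(c)] Round the level $j$ links by Lemma \ref{lem:piv}, applied to the masses of their first cells, in the order of these cells.
\item[(d)] If $j+1<J$, let $\zeta_s$ be the change in the load of $s\subset Q_{j+1}$ caused by (a)-(c). For the first slot of $Q_{j+1}$, add to $\zeta_s$ the change in the load of $Q_j$, which is at most $1$ in absolute value. Put $\zeta_s=0$ on $Q_{j+2}$. Since (a)-(c) preserve the load of $P_j$, the vector $\zeta$ has zero sum. By (\ref{links}), $|\zeta_s|\leq2+\mathrm{in}(s)/2+1\leq64\rho$. Subtract $\zeta$ by means of $(*)$, at level $j+1$ in the first team.
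\end{enumerate}
The roundings (a) and (c) are unbiased. The modifications (b) and (d) are linear in the previous changes of the stage, with coefficients fixed in Step 3. Each stage therefore has conditional mean zero. The final state $X$ is integer, and $E(X)=\mu$.

Let $A$ be an initial segment which ends at the end of a slot of $Q_j$, with $j<J$. The stages after $j$ do not touch $A$. Those before $j$ leave its load unchanged, by (d). Stage $j$ changes its load by at most $1$, by (b) and (c). Hence $|W_X(A)-W(A)|\leq1$. This also holds for the empty set and for the set of all cells. Any other initial segment lies between two of these sets whose loads under $\mu$ differ by at most $\max\{3M,W(Q_J)\}\leq\rho M$. Since loads are monotone, $D(X,\mu)\leq1+\rho M=1+2^{26}\Lambda^6$.
\end{proof}

\subsection{Balancing the total}

\noindent An array whose cells carry values is \emph{$\Lambda$-regular} if there are points $t_1<t_0<t_2$ with the following properties.
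\begin{itemize}
\item[] R1: Each $\mu_k$ gives mass at least $1/\Lambda$ to each of $(-\infty,t_1]$, $(t_1,t_0]$, $(t_0,t_2]$ and $(t_2,\infty)$.
\item[] R2: The array is $\Lambda$-spread for the rotated order, in which the cells with values above $t_0$ are moved in front of the others. The first bin contains all the cells with values outside $(t_1,t_0]$.
\end{itemize}

\begin{lem} \label{lem:total}
A $\Lambda$-regular array has an exact rounding $X$ of $\mu$ such that $D(X,\mu)$ is bounded by a constant depending only on $\Lambda$.
\end{lem}

\begin{proof}
Put $C_0=2^{28}(2\Lambda)^6$ and $H=\Lambda^2C_0$. If $\sum_kw_k\leq\Lambda H$, any exact rounding will do. Otherwise, let $A^-$ and $A^+$ be the shortest initial and final segments, in the order of the values, with load at least $H$. Their loads are at most $H+1$. Let $\tau^-$ be the largest value in $A^-$, and $\tau^+$ the smallest in $A^+$. By (R1), $\tau^-\leq t_1$ and $\tau^+>t_2$. Write
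\begin{equation} \label{mix}
\mu_k=a_k^-\mu_k^-+a_k^+\mu_k^++(1-a_k^--a_k^+)\mu_k^\circ,
\end{equation}
where $\mu_k^-$, $\mu_k^+$ and $\mu_k^\circ$ are the conditional distributions on $A^-$, on $A^+$ and on the other cells. Let $\bar y_k^-$, $\bar y_k^+$ and $\bar y_k^\circ$ be their means. Terms with a zero coefficient are omitted throughout. By (R1), $a_k^-+a_k^+\leq1-2/\Lambda$.

We first change the coefficients in (\ref{mix}), keeping the three distributions fixed. The rows with $\max(a_k^-,a_k^+)>1/4$ are left alone. For the others, we run a flight phase on the numbers $4a_k^\pm$, preserving $\sum_kw_ka_k^-$, $\sum_kw_ka_k^+$ and the total. The state moves by at most $4(H+1)$ for the distance $D$. From now on, $a_k^\pm$ denote the new coefficients. Call a row \emph{special} if $a_k^-+a_k^+>0$. All but at most three special rows have a coefficient at least $1/4$, so their total weight is at most $8(H+1)+3$.

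Each of the other rows now has distribution $\mu_k^\circ$, and $\mu_k\leq\mu_k^\circ\leq2\mu_k$ outside $A^-\cup A^+$. The deleted cells were in the first bin, which keeps mass at least $1/\Lambda$ from $(t_0,t_2]$. These rows therefore form a $2\Lambda$-spread array for the rotated order. We round them by Lemma \ref{lem:core}. An initial segment for the order of the values is an interval of the rotated order, or the complement of one. Its load thus changes by at most $C_0$. The change $T$ in the total has conditional mean zero. All the values involved lie in $[\tau^-,\tau^+]$, so summation by parts gives $|T|\leq C_0(\tau^+-\tau^-)$.

In the special rows, replace $a_k^-$ by $(1+\theta)a_k^-$ and $a_k^+$ by $(1-\theta)a_k^+$. This lowers the total by $\theta\Gamma$, where
\[
\Gamma=\sum_kw_ka_k^-(\bar y_k^\circ-\bar y_k^-)+\sum_kw_ka_k^+(\bar y_k^+-\bar y_k^\circ).
\]
The distribution $\mu_k^\circ$ is carried by $[\tau^-,\tau^+]$ and has mass at least $1/\Lambda$ on each side of $t_0$. Hence $\bar y_k^\circ-\bar y_k^-\geq(t_0-\tau^-)/\Lambda$ and $\bar y_k^+-\bar y_k^\circ\geq(\tau^+-t_0)/\Lambda$, so that $\Gamma\geq H(\tau^+-\tau^-)/\Lambda$. We take $\theta=T/\Gamma$, which has conditional mean zero and satisfies $|\theta|\leq1/\Lambda$. The rows remain probabilities, because $(1+1/\Lambda)\max(1-2/\Lambda,1/2)\leq1$.

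The state now has mean $\mu$ and the same total as $\mu$. We finish with an exact rounding, which changes only special rows. Altogether, $D(X,\mu)\leq4(H+1)+C_0+8(H+1)+3$.
\end{proof}

\subsection{Regularity of the candidate values}

\begin{lem} \label{lem:reg}
Under (H1)-(H6), there are a constant $\Lambda$ and an event $\Omega_n$ of probability $1-O(n^{-1})$, on which $S_m$ can be split into at most $\Lambda$ groups whose arrays are $\Lambda$-regular.
\end{lem}

\begin{proof}
We may assume that $n$ is large. We condition on $(S_r,S_m)$, with $n_r\geq C_4n/2$.

\medskip\noindent\emph{Step 1: windows.}
Cut $(u_0-\delta,u_0+\delta]$ into $2^{L+6}$ \emph{base intervals}, open on the left, of length $h=\delta2^{-L-5}$. Here $L$ is the largest integer such that $(C_4n/2)C_{10}h\geq512$, so that $cn\leq2^L\leq Cn$. A \emph{window} $V$ is a dyadic subinterval of $(u_0-\delta,u_0+\delta]$ made of base intervals, and $|V|$ is their number.

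Let $\gamma\in\mathbb R^K$ be fixed, with $\|\gamma\|\leq\gamma_0:=\delta C_7^{1/2}/C_9$. The points $e_l(\gamma)=\epsilon_l-v_l^{-1/2}z_l^\top\gamma$, $l\in S_r$, are independent, and they are within $\delta$ of the $\epsilon_l$. Let $N_i$ be the number of these points in the $i$-th base interval. By (H6), $\lambda_i=E(N_i)$ lies between $512$ and a constant $\bar\lambda$. Define $\theta>0$ by $\bar\lambda(e^\theta-1)=1/2$. For a set $A$ of base intervals, define the score
\[
Y(A)=\sum_{i\in A}\{\theta N_i+512\cdot1(N_i=0)\}.
\]
A window is \emph{bad} if $Y(V)>2|V|$.

By independence and the inequality $1+x\leq e^x$, we have $E\prod_i\zeta_i^{N_i}\leq\prod_i\exp\{\lambda_i(\zeta_i-1)\}$ for all $\zeta_i\geq0$, with $0^0=1$. Expanding the product below, and using this with $\zeta_i\in\{0,e^\theta\}$ for $i\in A$, we get
\begin{equation} \label{mgf}
E\,e^{Y(A)}\leq E\prod_{i\in A}\{e^{\theta N_i}+e^{512}1(N_i=0)\}\leq(e^{1/2}+1)^{|A|}\leq e^{|A|}.
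\end{equation}
Fix a window size $g$ and a number $x\geq2g$. By (\ref{mgf}), $q$ given windows of size $g$ all have a score at least $x$ with probability at most $e^{-qx/2}$. The probability that $q$ such windows exist is therefore at most $(e\,2^{L+6}e^{-x/2}/q)^q$. This is at most $e^{-\log^2n}$ for $q=\lceil e^22^{L+6}e^{-x/2}+\log^2n\rceil$. Also by (\ref{mgf}), a given window is bad with a score at least $\log^2n$ with probability at most $e^{-(\log^2n)/2}$.

We take a union bound, and we group the bad windows by their size and by the integer part $x$ of their score. Outside an event of probability at most $Cne^{-(\log^2n)/2}$, all bad windows satisfy $|V|\leq\log^2n$, and
\begin{equation} \label{badsum}
\sum_{V\textrm{ bad}}|V|\,Y(V)\leq\sum_{x\leq\log^2n}(x+1)^3\big(e^22^{L+6}e^{-x/2}+\log^2n\big)\leq C2^L .
\end{equation}

Take a net of the ball $\{\|\gamma\|\leq\gamma_0\}$ with mesh $hC_7^{1/2}/C_9$ and $O(n^K)$ points. Let $\Omega_n$ be the event that $n_r\geq C_4n/2$, that $\|\hat B-\beta\|\leq\gamma_0$, and that the two conclusions above hold at every point of the net. By (\ref{Bhat}), its probability is $1-O(n^{-1})$. The observed residuals are $e_l=e_l(\hat B-\beta)$. On $\Omega_n$, we can therefore fix a point $\gamma$ of the net such that
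\begin{equation} \label{close}
|e_l-e_l(\gamma)|\leq h\qquad\textrm{for all }l\in S_r .
\end{equation}
The rest of the argument concerns one fixed data set in $\Omega_n$, and the scores refer to this $\gamma$.

\medskip\noindent\emph{Step 2: groups.}
The numbers $u_k=z_k^\top\hat B+v_k^{1/2}u_0$, $k\in S_m$, are bounded, and $C_7\leq v_k\leq C_8$. We can thus split $S_m$ into a bounded number of groups, in each of which
\[
s\leq v_k^{1/2}\leq2s\qquad\textrm{and}\qquad|u_k-u|\leq s\delta/8
\]
for some numbers $s$ and $u$. Consider one group. For $t_0\in[u,u+s\delta/8]$, put $t_1=t_0-s\delta/4$ and $t_2=t_0+s\delta/4$. Cut $(t_1,t_0]$ into $2^L$ bins of length $8sh$, and add all the remaining cells to the first bin.

The map $t\mapsto u_0+(t-u_k)/v_k^{1/2}$ sends $y_{kl}$ to $e_l$. It sends $[t_1,t_2]$ into $[u_0-\delta/2,u_0+\delta/2]$, and each interval of length $8sh$ to an interval of length between $4h$ and $8h$. Below, ``image'' refers to this map.

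The image of each interval in (R1) contains a subinterval of $(u_0-\delta,u_0+\delta]$ of length $\delta/8=4\cdot2^Lh$. It therefore contains a window of size $2^L$, with a margin $h$ on both sides. This window is not bad, so at least half of its base intervals have $N_i\geq1$. By (\ref{close}) and (\ref{weights}), (R1) holds for a large enough constant $\Lambda$, whatever $t_0$.

\medskip\noindent\emph{Step 3: the choice of $t_0$.}
Fix a row $k$ and a level $j$. Take the image of $(t_0-8shb_j,t_0]$, and enlarge it by $h$ on both sides. Its length is at most $10b_jh$, so it meets one or two windows of size $16b_j$. Let $\mathcal V_{kj}$ be the set of these windows. By (\ref{close}) and (\ref{weights}),
\begin{equation} \label{upper}
\mu_k(R_j)\leq\frac Cn\max_{V\in\mathcal V_{kj}}Y(V)\qquad\textrm{for }j\geq1,
\end{equation}
while $\mu_k(R_0)=1$.

Suppose that no window of $\mathcal V_{kj}$ is bad. Then $\mu_k(R_j)\leq C2^{-j}$, and these windows contain at most $64b_j/512=b_j/8$ base intervals with $N_i=0$. The image of each of the $b_j$ bins contains its own base interval of these windows, with a margin $h$ on both sides. By (\ref{close}), at least $7b_j/8$ bins contain a cell of row $k$, and so have mass at least $c/n$. Thus row $k$ is $j$-good, if the constant $\Lambda$ is large enough. In particular every row is $0$-good, since large windows are not bad.

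If row $k$ is not $j$-good, the maximum in (\ref{upper}) is therefore attained at a bad window. Now let $t_0$ be uniform on $[u,u+s\delta/8]$. A given window $V$ of size $16b_j$ belongs to $\mathcal V_{kj}$ only if $t_0$ lies in an interval of length at most $2s\cdot26b_jh$. This has probability at most $C|V|2^{-L}$. There are at most $n$ rows, and each window size corresponds to at most one level. By (\ref{badsum}), the average over $t_0$ of
\[
\sum_{j=0}^L\ \sum_{k\textrm{ not $j$-good}}\mu_k(R_j)
\]
is at most $C2^{-L}\sum_{V\textrm{ bad}}|V|Y(V)\leq C$, with a constant which does not depend on $\Lambda$. We choose a $t_0$ for which the sum does not exceed its average. Since $m\leq n\leq C2^L$, (\ref{spread}) holds for a large enough $\Lambda$. This proves (R2).
\end{proof}

\subsection{Proof of part (ii)}

\noindent On $\Omega_n$, we apply Lemma \ref{lem:total} to each group given by Lemma \ref{lem:reg}. The resulting state belongs to $\mathcal P$, has mean $\psi$, and is at a bounded distance $D$ from $\psi$. It has at most $\Lambda$ non-integer rows, one per group. A last exact rounding moves it by at most $\Lambda$, and gives an exact balanced imputation. By (\ref{transfer}) and (\ref{weights}), its error is at most $C/n$ for every outcome. The same is then true of uniformly balanced imputation.

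Using part (i) outside $\Omega_n$, we obtain
\[
E\|\hat F_I-\hat F_{FI}\|_\infty^2\leq Cn^{-2}+Cn^{-3}\log^2n=O(n^{-2}).
\]
Finally, $V_I\{\hat F_I(t)\}\leq E_I\|\hat F_I-\hat F_{FI}\|_\infty^2$ for all $t$, which completes the proof of (\ref{main:ms}). \qed

\section{Proof of Proposition \ref{prop:lower}}

\noindent The function $t\mapsto\sum_{k,l}d_k\psi_{kl}1(y_{kl}\leq t)$ increases from $0$ to at least $d_{\min}$, by jumps of at most $d_{\min}/3$. At some $t$, its value lies in $[d_{\min}/3,2d_{\min}/3]$. On the other hand, $\sum_{k\in S_m}d_k1(y_k^*\leq t)$ is either zero or at least $d_{\min}$. This proves the bound, and its order is given by (\ref{weights}).

In the ratio model, the conditions $n_m\geq1$, $n_r\geq3$ and $d_k\psi_{kl}\leq d_{\min}/3$ hold with probability tending to one. Given $(S_r,S_m)$, the estimator $\hat B$ is a linear form in the observed $y_l$, all of whose coefficients are positive. For two cells, there is a number $\alpha$, free of the $y$-values, such that
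\[
y_{kl}-y_{k'l'}=\alpha\hat B+(z_k/z_l)^{1/2}y_l-(z_{k'}/z_{l'})^{1/2}y_{l'} .
\]
Suppose that this linear form is zero. The coefficient of a third respondent gives $\alpha=0$. Then $l=l'$ and $z_k=z_{k'}$, so the two cells coincide. The observed values have a joint density, and the $y_{kl}$ are therefore distinct almost surely. \qed

\section{Proof of Proposition \ref{prop:pop}}

\noindent By Proposition \ref{prop:main}(i), it is enough to prove (i) and (ii) for $\hat F_{FI}$, and we may discard the event $\{n_r<C_4n/2\}$. We use a standard bound. If the $Z_k$ are independent real variables and the $\alpha_k$ are constants, then
\begin{equation} \label{emp}
E\sup_t\Big[\sum_k\alpha_k\{1(Z_k\leq t)-Pr(Z_k\leq t)\}\Big]^2\leq16\sum_k\alpha_k^2 .
\end{equation}
Indeed, symmetrization by random signs costs a factor $4$. Given the $Z_k$, Doob's inequality for the signed partial sums, taken in the order of the $Z_k$, costs another factor $4$.

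Let $F_k(t)=F_\epsilon\{(t-z_k^\top\beta)/v_k^{1/2}\}$ and $\bar F=N^{-1}\sum_{k\in U}F_k$. We have $\hat F_{FI}-F_N=T_1+T_2+T_3$, where
\begin{align*}
T_1(t)&=\hat N^{-1}\sum_{k\in S_r}d_k\{1(y_k\leq t)-F_k(t)\}+\{\bar F(t)-F_N(t)\},\\
T_2(t)&=\hat N^{-1}\sum_{k\in S_m}d_k\Big\{\sum_{l\in S_r}\tilde\omega_l1(y_{kl}\leq t)-F_k(t)\Big\},\\
T_3(t)&=\hat N^{-1}\sum_{k\in S}d_kF_k(t)-\bar F(t).
\end{align*}
Applying (\ref{emp}) given $(S_r,S_m)$, and using (\ref{weights}), we get $E\|T_1\|_\infty^2=O(n^{-1})$. \\

\noindent We turn to $T_2$. The quantity $(y_{kl}-z_k^\top\beta)/v_k^{1/2}$ differs from $\epsilon_l$ by at most $\Delta=2C_9C_7^{-1/2}\|\hat B-\beta\|$. By monotonicity,
\[
\|T_2\|_\infty\leq\sup_u\Big|\sum_{l\in S_r}\tilde\omega_l1(\epsilon_l\leq u)-F_\epsilon(u)\Big|+\sup_u\{F_\epsilon(u+\Delta)-F_\epsilon(u)\}.
\]
The first term has mean square $O(n^{-1})$, by (\ref{emp}) and (\ref{weights}). By (\ref{Bhat}), the mean square of the second term is $O(n^{-1})$ if the density is bounded. It is $o(1)$ if $F_\epsilon$ is continuous, since $F_\epsilon$ is then bounded and uniformly continuous. \\

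\noindent For $T_3$, let $g_k=F_k-\bar F$ and $Z=N^{-1}\sum_{k\in U}(I_kd_k-1)g_k$. Since $\sum_{k\in U}g_k=0$ and $\hat N\geq N/C_2$, we have $|T_3|\leq C_2|Z|$. For any numbers $\alpha_k$, (H1) and (H2) give
\begin{equation} \label{design}
E\Big\{\frac1N\sum_{k\in U}(I_kd_k-1)\alpha_k\Big\}^2\leq\frac{C_1^{-1}+C_3}{n}\cdot\frac1N\sum_{k\in U}\alpha_k^2 .
\end{equation}
Suppose that $F_\epsilon$ is continuous, and choose points $t_i$ with $\bar F(t_i)=i/q$ for $0<i<q$. As $T_3$ is a difference of two distribution functions, $\|T_3\|_\infty\leq\max_i|T_3(t_i)|+1/q$. By (\ref{design}), $E\|T_3\|_\infty^2\leq Cq/n+2/q^2$, which tends to zero for $q=\lceil n^{1/3}\rceil$. This proves (i).

Suppose now that the density is bounded. The $g_k$ are uniformly Lipschitz and vanish at infinity, with $|g_k|\leq1$ and $\int|g_k'|\leq2$. Also $\int|g_k|\leq C$, because the $E|y_k|$ are bounded. Hence $\int\{g_k^2+(g_k')^2\}\leq C$. Since $\|Z\|_\infty^2\leq2\int|ZZ'|\leq\int\{Z^2+(Z')^2\}$, applying (\ref{design}) to $g_k(t)$ and to $g_k'(t)$ gives $E\|T_3\|_\infty^2=O(n^{-1})$. This proves (ii). \\

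\noindent For (iii), the competing array has mean $\psi$ and at most one non-integer row, so that $|E_I\{\hat F_I'(t)\}-\hat F_{FI}(t)|\leq d_{\max}/\hat N\leq C/n$. By the inequalities of Jensen and Minkowski,
\[
\big[E\{\hat F_{FI}(t)-F_N(t)\}^2\big]^{1/2}\leq\big[E\{\hat F_I'(t)-F_N(t)\}^2\big]^{1/2}+C/n .
\]
The result follows from (\ref{main:ms}) and a second use of Minkowski's inequality. \qed

\end{document}
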